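# The BFGS Trust Region Method Can Converge to a Nonstationary Point

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nocedal and Yuan tested their trust region method with the BFGS update, skipping it when $s^Ty\le0$. We show that this method, with or without backtracking, can converge in exact arithmetic to a point where the gradient is not zero, although every trial step is accepted and no update is skipped. For any deterministic implementation and any starting data, this happens on some $C^\infty$ function of three variables. If the subproblems are solved exactly and the radius is reduced by a fixed factor, it happens on a polynomial in three variables, from specially chosen starting data. Both examples use the rule that a step with a small positive reduction ratio is accepted and the radius is reduced. For Lipschitz continuous gradients, we also show that such a failure is impossible if the update requires $s^Ty>\theta s^TBs$ for a fixed $\theta>0$. It is impossible in two variables if only finitely many updates are skipped.

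*Key words:* trust region methods, backtracking, BFGS update, global convergence, counterexample.

## 1. Introduction

We consider the problem

$$\min_{x\in\Re^n}f(x),\tag{1.1}$$

where $f$ is smooth but need not be convex. A trust region method obtains its trial step from

$$\min_d\ \phi_k(d)=g_k^Td+\tfrac12d^TB_kd\quad\text{subject to }\|d\|\le\Delta_k,\tag{1.2}$$

where $g_k=\nabla f(x_k)$. Nocedal and Yuan (1998) proposed to backtrack from an unsuccessful trial point instead of solving (1.2) again. Extending a theorem of Powell (1984), they proved, for bounded iterates and bounded second derivatives, that

$$\liminf_{k\to\infty}\|g_k\|=0\tag{1.3}$$

if $\|B_k\|$ grows at most linearly with $k$. They saw this mild hypothesis as an advantage over line search theory, which needs much closer control of the matrices.

Their main experiments use the BFGS formula, applied whenever the step $s_k$ and the gradient change $y_k$ satisfy $s_k^Ty_k>0$. For convex $f$, the trace estimate of Powell (1976) gives linear growth. For nonconvex $f$ it does not, and their theorem leaves open whether the tested method satisfies (1.3). Does a trust region make the BFGS method safe?

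Several negative results are known. Dai (2002) and Mascarenhas (2004) showed that BFGS with line searches can cycle. Further line search counterexamples are due to Mascarenhas (2014), Diao (2026) and, for DFP, Liu et al. (2026). The closest earlier work is the polynomial example of Dai (2013). It takes full quasi-Newton steps, so it also defeats a trust region method with a large radius and a sufficiently lax ratio test. Its cycle, however, relies on long steps, which a small trust region forbids.

In the trust region example of Yuan (1998) there are nonstationary limit points, but (1.3) holds. Examples concerning the growth condition itself (Toint (1988); Diouane, Habiboullah and Orban (2024)) prescribe the matrices rather than generate them by BFGS.

To our knowledge, no published smooth example has BFGS iterates that *converge* to a nonstationary point. With exact line searches this is impossible, by the results of Pu and Yu (1990) and Dixon (1972). Xie (2026) obtains such behavior for a nonsmooth function.

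We show that it occurs in the trust region method. Theorem 3.3 gives a $C^\infty$ example in three variables for every deterministic implementation of the algorithm in Section 2. This includes the inexact subproblem solver and the choices $B_1=I$, $\Delta_1=1$ of Nocedal and Yuan. Theorem 4.3 gives a polynomial example for exact subproblem solutions, a fixed radius reduction factor and special starting data, with an arbitrarily small initial radius. Theorem 5.3 shows that, for Lipschitz gradients, any positive relative threshold in the update test excludes this failure. It also shows that an example without skipped updates needs three variables.

The mechanism is as follows. If $y_k$ is almost orthogonal to $s_k$, the update adds a very large rank-one term, even when $y_k$ is tiny. The next steps are then confined to a plane, which can be almost orthogonal to the gradient. The method minimizes within this plane, and the confinement is renewed as often as the method removes it.

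*Notation.* The norm $\|\cdot\|$ is Euclidean. We write $f_k=f(x_k)$, $\mathrm{pred}_k=-\phi_k(d_k)$ and

$$M(B,s)=B-\frac{Bss^TB}{s^TBs}.$$

If $B$ is positive definite, then $M(B,s)$ is positive semi-definite and its null space is spanned by $s$.

## 2. The Algorithm

Fix $\gamma\ge1$. Given a positive definite $B$, a vector $g\ne0$ and a radius $\Delta$, we call $d$ *admissible* if for some multiplier $\lambda\ge0$

$$(B+\lambda I)d=-g,\qquad\|d\|\le\Delta,\qquad\lambda=0\ \text{ or }\ \|d\|\ge\Delta/\gamma.\tag{2.1}$$

For $\gamma=1$ this is the exact solution of (1.2). Algorithm 2.6 of Nocedal and Yuan (1998) produces admissible steps with $\gamma>1$. An admissible step is a descent direction, minimizes the model on the ball of radius $\|d\|$, and satisfies $\lambda\|d\|^2\le-g^Td$.

The following is their method with straight backtracking and BFGS updating. They take $\theta=0$.

**Algorithm 2.1**

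*Step 1.* Choose $x_1$, $\Delta_1>0$, a positive definite $B_1$, and constants $0<c_3<c_4<1<c_1$, $0<c_2<1$, $0<\bar\alpha<1$, $\theta\ge0$. Set $k:=1$.

*Step 2.* Stop if $g_k=0$. Otherwise compute an admissible step $d_k$ for $(B_k,g_k,\Delta_k)$.

*Step 3.* If $f(x_k+d_k)\ge f_k$, backtrack to find $s_k=\alpha_kd_k$ with $0<\alpha_k\le\bar\alpha$ and $f(x_k+s_k)<f_k$, choose $\Delta_{k+1}\in\{\|s_k\|,c_4\Delta_k\}$, and go to Step 5.

*Step 4.* Set $s_k=d_k$ and $\rho_k=(f_k-f(x_k+s_k))/\mathrm{pred}_k$. If $\rho_k<c_2$, choose $\Delta_{k+1}\in[c_3\|d_k\|,c_4\Delta_k]$. Otherwise choose $\Delta_{k+1}\in[\Delta_k,c_1\Delta_k]$ if $\|d_k\|=\Delta_k$, and set $\Delta_{k+1}=\Delta_k$ if not.

*Step 5.* Set $x_{k+1}=x_k+s_k$ and $y_k=g_{k+1}-g_k$. If $s_k^Ty_k>\theta s_k^TB_ks_k$, set

$$B_{k+1}=M(B_k,s_k)+\frac{y_ky_k^T}{s_k^Ty_k};\tag{2.2}$$

otherwise set $B_{k+1}=B_k$. Increase $k$ by one and go to Step 2.

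Our examples never backtrack, so they also apply to the classical method that rejects the step in Step 3.

## 3. A Smooth Example

We first describe the effect of a large rank-one term on the step.

**Lemma 3.1** *Let $\nu$ be a unit vector, and consider positive definite matrices $S_i\nu\nu^T+A_i$, where $S_i\to\infty$ and $A_i$ is bounded. Suppose that the compressions of $A_i$ to $\nu^\perp$ converge to $A$. Let $g_i\to g$, and suppose that the projection $p$ of $g$ on $\nu^\perp$ is not in the range of $A$. Let $d_i$ be admissible steps with radii in a compact subset of $(0,\infty)$. Then, along a subsequence, $\lambda_i\to\lambda\in(0,\infty)$ and $d_i\to d\in\nu^\perp$, where $(A+\lambda I)d=-p$.*

**Proof.** By (2.1), $(S_i+\lambda_i)\nu^Td_i$ is bounded, so $\nu^Td_i\to0$. The projection $\hat d_i$ of $d_i$ on $\nu^\perp$ therefore satisfies $(A+\lambda_iI)\hat d_i\to-p$. Since $\hat d_i$ is bounded and $p$ is not in the range of $A$, the multipliers are eventually bounded away from zero. Then (2.1) bounds $\|d_i\|$ below, and hence bounds $\lambda_i$ above. We pass to a convergent subsequence. **QED**

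The next lemma turns the step into a direction that is almost orthogonal to the gradient.

**Lemma 3.2** *Let $n=3$, let $B$ be positive definite, and let $g,s$ be linearly independent with $g^Ts<0$. Put $t=s/\|s\|$, and let $e$ be a unit vector orthogonal to $g$ and $s$. Given $\epsilon>0$ and $0<\Delta_-\le\Delta_+$, there is a vector $y$ with $\|y\|\le\epsilon$ and $s^Ty>0$ that has the following property.*

*Let $g'=g+y$, and let $B'$ be the update (2.2) of $B$ with $(s,y)$. Let $s'$ be any admissible step for $(B',g')$ with radius in $[\Delta_-,\Delta_+]$, and put*

$$t'=s'/\|s'\|,\qquad y'=-(g'^Tt')t',\qquad g''=g'+y'.$$

*Let $B''$ be the update of $B'$ with $(s',y')$, and let $s''$ be any admissible step for $(B'',g'')$ with radius in the same interval. Then both steps have positive multipliers, and*

$$\|t'-t\|\le\epsilon,\qquad\big\|s''/\|s''\|-e\big\|\le\epsilon.\tag{3.1}$$

**Proof.** Let $\sigma=-g^Tt>0$. By rotating $e$ slightly about $t$, we obtain an orthonormal basis $(t,\bar e,\nu)$ for which

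$$\delta:=-g^T\bar e>0,\qquad\|\bar e-e\|+\delta/\sigma<\epsilon.$$

Take $y=\eta\nu+\eta^3t$ with $\eta>0$. Then $s^Ty=\eta^3\|s\|$ and

$$B'=S\nu\nu^T+M(B,s)+O(\eta),\qquad S=1/(\eta\|s\|).$$

Suppose that the conclusion fails for a sequence $\eta\to0$ and some corresponding steps.

We apply Lemma 3.1 with $p=-\sigma t-\delta\bar e$ and $A=m\bar e\bar e^T$, where $m=\bar e^TM(B,s)\bar e>0$. Along a subsequence the first multiplier $\lambda'$ tends to some $\lambda>0$, and

$$s'\to d=\frac{\sigma}{\lambda}\,t+\frac{\delta}{m+\lambda}\,\bar e.$$

Hence $t'\to\tilde t=t\cos\omega+\bar e\sin\omega$, where $0<\omega<\pi/2$ and $\tan\omega<\delta/\sigma$. Put $\tilde e=-t\sin\omega+\bar e\cos\omega$.

The vector $B's'=-g'-\lambda's'$ is bounded, and its projection on $\nu^\perp$ tends to $Ad$. Consequently $s'^TB's'\to d^TAd>0$. It follows that $M(B',s')-S\nu\nu^T$ is bounded. Its compression to $\nu^\perp$ tends to $A-Add^TA/(d^TAd)$, which is zero because $A$ has rank one. Also $y'y'^T/(s'^Ty')\to\kappa\tilde t\tilde t^T$ for some $\kappa>0$.

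The projection of $g''$ on $\nu^\perp$ tends to $(p^T\tilde e)\tilde e$, where

$$p^T\tilde e=\sigma\sin\omega-\delta\cos\omega<0.$$

Thus Lemma 3.1 applies again, with $A=\kappa\tilde t\tilde t^T$. Along a further subsequence the second multiplier has a positive limit, and $s''/\|s''\|\to\tilde e$. Since $\|\tilde t-t\|=\|\tilde e-\bar e\|<\delta/\sigma$, (3.1) holds for small $\eta$ in this subsequence. This is a contradiction. **QED**

**Theorem 3.3** *Let $n=3$ and $\theta=0$. Fix any starting data for Algorithm 2.1, and any deterministic rules that make its remaining choices from the function and gradient values observed so far. Let $0<\bar\rho<c_2$. There is a $C^\infty$ function $f$, with bounded Hessian and compact level sets, for which $\rho_k=\bar\rho$ and $s_k^Ty_k>0$ for all $k$, and*

$$x_k\to x_*,\qquad\nabla f(x_*)\ne0.$$

**Proof.** We supply function and gradient values as the algorithm asks for them, and interpolate them afterwards. We take $f_1=0$ and $f_{k+1}=f_k-\bar\rho\,\mathrm{pred}_k$. Thus every trial step is accepted, and

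$$c_3\|s_k\|\le\Delta_{k+1}\le c_4\Delta_k.\tag{3.2}$$

Write $t_k=s_k/\|s_k\|$ and $\sigma_k=-g_k^Tt_k$.

Take $\|g_1\|=1/2$, and let $g_2$ be a unit vector orthogonal to $s_1$. Then $s_1^Ty_1>0$. Moreover $s_1^TB_2g_2=y_1^Tg_2>0$, so $g_2$ is not an eigenvector of $B_2$. Hence $s_2$ and $g_2$ are linearly independent. Let $e_2$ be a unit vector orthogonal to both, with $e_2^Tt_1\ge0$. The vector $b=t_1+e_2-2g_2/\sigma_2$ satisfies

$$b^Tt_1\ge1,\qquad b^Tt_2\ge1,\qquad b^Te_2\ge1.\tag{3.3}$$

For $k=2,4,\ldots$ we define $y_k$ and $y_{k+1}$ by applying Lemma 3.2 to $(B_k,g_k,s_k,e_k)$, with $\Delta_+=\Delta_k$ and $\Delta_-=c_3^2\|s_k\|/\gamma$. The radius $\Delta_{k+1}$ lies in this interval by (3.2). So does $\Delta_{k+2}$, because $s_{k+1}$ has a positive multiplier.

As the tolerance in the lemma tends to zero, $t_{k+1}\to t_k$, $t_{k+2}\to e_k$ and $g_{k+2}\to\hat g_k:=g_k+\sigma_kt_k$, uniformly in the choices of the algorithm. The vectors $t_k,e_k,\hat g_k$ are nonzero and mutually orthogonal. For a small tolerance, therefore, $g_{k+2}$ and $s_{k+2}$ are independent, and have a common unit normal $e_{k+2}$ close to $t_k$. We choose the tolerance so that each of

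$$\|y_k\|,\quad\|t_{k+1}-t_k\|,\quad\|t_{k+2}-e_k\|,\quad\|e_{k+2}-t_k\|,\quad\|g_{k+2}-\hat g_k\|,\quad|\sigma_{k+1}-\sigma_k|,\quad\sigma_{k+2}$$

is at most $\epsilon_02^{-k^2}$. The constant $\epsilon_0>0$ is fixed once $s_2$ is known.

Call a sequence *negligible* if it is $O(\mu^k)$ for every $\mu>0$. Since $\|y_{k+1}\|=\sigma_{k+1}$ for even $k$, the sequences $\sigma_k$ and $\|y_k\|$ are negligible. Thus $g_k$ has a limit $g_*$, with $g_k-g_*$ negligible and $g_*=\hat g_2+O(\epsilon_0)$. Every $t_k$ with $k\ge2$ is within $O(\epsilon_0)$ of $t_2$ or $e_2$. For small $\epsilon_0$ we conclude, using (3.3), that

$$g_*\ne0,\qquad b^Ts_k\ge\|s_k\|/2\quad\text{for all }k.\tag{3.4}$$

By (3.2), the iterates converge to a point $x_*$, and $\|s_{k+1}\|\ge(c_3/\gamma)\|s_k\|$ for $k\ge2$. It follows from (3.4) that, for a small $c>0$, the closed balls with centers $x_k$ and radii $r_k=c(c_3/\gamma)^k$ are disjoint and do not contain $x_*$.

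Since $\mathrm{pred}_k\le\sigma_k\|s_k\|$, the values $f_k$ have a limit $f_*$. Put $l(x)=f_*+g_*^T(x-x_*)$. Then

$$f_k-l(x_k)=\sum_{j\ge k}\big(\bar\rho\,\mathrm{pred}_j+g_*^Ts_j\big)$$

is negligible, because $|g_*^Ts_j|\le(\sigma_j+\|g_j-g_*\|)\|s_j\|$.

Let $\chi\in C^\infty$ be supported in the unit ball and equal to one near zero, and define

$$f(x)=l(x)+\sum_k\chi\Big(\frac{x-x_k}{r_k}\Big)\big[f_k-l(x_k)+(g_k-g_*)^T(x-x_k)\big]+F(x).$$

Here $F\in C^\infty$ vanishes on a large ball containing $x_*$ and all the balls above, and equals $\|x\|^2$ for large $\|x\|$. The coefficients are negligible and $r_k$ is geometric, so the series converges uniformly with all its derivatives. The function takes the prescribed values and gradients at every $x_k$, and $\nabla f(x_*)=g_*$. **QED**

## 4. A Polynomial Example

The function of Section 3 is affine to infinite order at $x_*$, and it was adjusted infinitely often. For a polynomial, the infinitely many near cancellations in $s_k^Ty_k$ must instead be arranged through the starting data.

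We look for a cycle of two steps that repeats on ever smaller scales. Scaled periodicity is also the device of Dai (2002, 2013) and Mascarenhas (2004). Here, however, the cycle is exact only in a singular limit where one of the vectors $y_k$ vanishes. We shall show that a true run of the method stays close to it.

Fix $0<r<1$, and put $R=r^2$, $\delta_1=1-r$ and $\delta_2=r\delta_1$. Write $x=(w,v,u)$, and label the components of other vectors in the same way. Let

$$f(x)=u+q(w,v)+uw+\|x\|^{2N},\qquad q(w,v)=w^p\psi(v/w^a),\tag{4.1}$$

where $a,p,N$ are integers with $a\ge2$, $p\ge4a$ and $2N>p$, and $\psi$ is a polynomial of degree at most four. Then $f$ is a polynomial with compact level sets, and $\nabla f(0)=(0,0,1)$.

Let $D_\ell=\mathrm{diag}(\ell,\ell^a,\ell^p)$ and $E_\ell=\mathrm{diag}(1,\ell^{2a-2},\ell^{2p-2})$. On the scale $\ell>0$ we use the function

$$f_\ell(x)=\ell^{-p}f(D_\ell x)=u+q(w,v)+\ell uw+\ell^{2N-p}(x^TE_\ell x)^N,$$

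and replace $B$ by $\ell^{-p}D_\ell BD_\ell$. This preserves the BFGS formula and the reduction ratio. An exact step with radius $\ell\delta$ and a positive multiplier is then characterized by

$$(B+\lambda E_\ell)d=-g,\qquad d^TE_\ell d=\delta^2,\qquad\lambda>0.\tag{4.2}$$

Both $f_\ell$ and (4.2) make sense at $\ell=0$.

A *state* is a triple $z=(x,M,s)$ consisting of a point, a symmetric matrix, and the step that led to the point. Let $y=\nabla f_\ell(x)-\nabla f_\ell(x-s)$. Then $y_u=\ell\mu(z,\ell)$, where $\mu$ is a polynomial and $\mu(z,0)=s_w$.

We treat the singular term $yy^T/(s^Ty)$ as an unknown. Suppose $s_w\ne0$. Given $b=(b_v,b_u)$ with $b_u\ne0$, define $\hat b=(b_w,b_v,b_u)$ and $B$ by

$$\hat b^Ts=\ell\mu/b_u,\qquad B(z,b,\ell)=M+\hat b\hat b^T.\tag{4.3}$$

If $\ell\mu\ne0$ and

$$(y_w,y_v)=\ell Z(z,b,\ell),\qquad\text{where }Z=(\mu/b_u)(b_w,b_v),\tag{4.4}$$

then $y=(\hat b^Ts)\hat b$. In that case $s^Ty=(\hat b^Ts)^2>0$ and $yy^T/(s^Ty)=\hat b\hat b^T$.

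Starting from $x$ with the matrix (4.3), take a step $d$ satisfying (4.2) with $\delta=\delta_1$. Apply (2.2) to obtain $B'$, and take a second step $d'$ with $\delta=\delta_2$. With $T=D_R$, the resulting state on the scale $R\ell$ is

$$\Phi(z,b,\ell)=\big(T^{-1}(x+d+d'),\ R^{-p}\,TM(B',d')T,\ T^{-1}d'\big).$$

Let $Y(z,b,\ell)$ be the left side of (4.4) for this new state and scale.

**Lemma 4.1** *Let $0\le\rho_-<\rho_+\le1/4$. One can choose $a,p,\psi,\bar z,\bar b$ so that $\Phi$, $Y$ and $Z$ are smooth near $(\bar z,\bar b,0)$, and so that at this point:*

1. *both multipliers are positive, the first update has $s^Ty>0$, and both reduction ratios lie in $(\rho_-,\rho_+)$;*
2. *$\Phi=\bar z$, $Y=0$, and $B$ is positive semi-definite with null space spanned by $\bar s$;*
3. *$\partial Y/\partial b$ is nonsingular.*

**Proof.** We work at $\ell=0$, and write $d_\perp=(d_v,d_u)$. For $m\in\Re^2$ and a symmetric $2\times2$ matrix $C$, let $[C,m]$ be the matrix of the quadratic form

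$$(d_\perp-d_wm)^TC(d_\perp-d_wm).$$

Suppose that $B=[C,m]$ with $C$ positive definite, and that $\sigma=g^T(1,m)>0$. Then (4.2) has the solution

$$d=-\delta(1,m)-(0,\xi),\qquad\xi=C^{-1}g_\perp,\qquad\lambda=\sigma/\delta,\tag{4.5}$$

for which

$$\mathrm{pred}=\sigma\delta+\tfrac12g_\perp^T\xi,\qquad M(B,d)=\Big[C-\frac{g_\perp g_\perp^T}{g_\perp^T\xi},\ m\Big].\tag{4.6}$$

The last matrix is unchanged if a multiple of $\xi$ is added to $m$. Since $B+\lambda E_0$ is positive definite and $E_0d\ne0$, the implicit function theorem extends (4.5) to a solution of (4.2) that is smooth in $(B,g,\ell)$.

*The cycle.* Put $A=R^{a-1}$, $Q=R^{p-a}$ and $P=AQ$. For a small $h>0$, define $\beta$, $\kappa$, $m$ and $G$ by

$$1+\delta_1\beta=R^{2a-p}\Big(1+\frac h{1-Q}\Big),\qquad\kappa=\frac{1-Q}{1+\delta_1\beta},$$

$$m_v=\frac{\beta}{1-A},\qquad m_u=-\frac{\beta Q+h/\delta_2}{1-P},\qquad G=-\frac{(1-Q)Am_v}{1-P}.$$

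We shall arrange that the gradients at the starts of the two steps are

$$g=(G,1,1),\qquad g'=(PG,Q,1).$$

Start with $B=[C,m]$, where

$$C=\frac{g_\perp g_\perp^T}{1-Q}+\frac{g'_\perp g'^T_\perp}{h}.$$

The first step is given by (4.5), with

$$\xi=(1,-Q),\qquad\sigma=\frac{\beta(1-Q)-h/\delta_2}{1-P}.$$

We have $g'-g=(1-Q)(Am_v,-1,0)$, and hence $d^T(g'-g)=(1-Q)(1+\delta_1\beta)>0$. Let $e=(1,0)$. Since $m_v-\beta=Am_v$, equation (4.6) gives

$$B'=\big[g'_\perp g'^T_\perp/h+\kappa ee^T,\ m-\beta\xi\big].$$

For the second step, (4.5) and (4.6) give $\xi'=(0,h)$, $\sigma'=P\sigma-h/\delta_2$ and

$$d'=-\delta_2(1,Am_v,Pm_u),\qquad M(B',d')=[\kappa ee^T,(Am_v,Pm_u)].$$

Both $\sigma$ and $\sigma'$ are positive for small $h$. The denominators $d^TBd=1-Q$ and $d'^TB'd'=h$ are positive too. After rescaling, $d'$ and $M(B',d')$ become

$$\bar s=-\frac{\delta_2}{R}(1,m),\qquad\bar M=[\bar\kappa ee^T,m],\qquad\bar\kappa=R^{2a-p}\kappa=\frac{(1-Q)^2}{1-Q+h}.$$

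The number $\bar\kappa$ equals $\det C/C_{uu}$. Therefore $C-\bar\kappa ee^T=\bar b\bar b^T$ for a vector $\bar b$ with $\bar b_u\ne0$, and (4.3) reproduces $B$.

Define $\bar x$ by $\bar x+d+d'=T\bar x$, and let $\bar z=(\bar x,\bar M,\bar s)$. Then $\bar x=(1,\bar v,\bar u)$, where

$$\bar v=\frac{1+(\delta_1+\delta_2A)m_v}{1-R^a},\qquad\bar u=\frac{-Q+(\delta_1+\delta_2P)m_u}{1-R^p}.$$

*The polynomial.* With $\zeta=v/w^a$ we have

$$\nabla q=\big(w^{p-1}(p\psi(\zeta)-a\zeta\psi'(\zeta)),\ w^{p-a}\psi'(\zeta)\big).\tag{4.7}$$

Prescribing the gradient at a point with $w>0$ thus amounts to prescribing $\psi(\zeta)$ and $\psi'(\zeta)$. The values of $\zeta$ at $\bar x$ and $\bar x+d$ are

$$\zeta_1=\bar v,\qquad\zeta_2=r^a\bar v+\delta_2r^{a-2}m_v.$$

If they differ, a cubic $\psi$ produces the gradients $g$ and $g'$. By (4.7), the gradient at $T\bar x$ is then also $g'$, so that $Y=0$.

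Euler's identity $pq=wq_w+avq_v$ shows that the actual reductions in the second and first steps are

$$\mathcal R_2=\delta_2P\Big(m_u+\frac{G+am_v}{p}\Big),\qquad\mathcal R_1=(1-R^p)\Big(\bar u+\frac{G+a\bar v}{p}\Big)-\mathcal R_2.$$

The two reduction ratios are

$$\frac{\mathcal R_1}{\sigma\delta_1+(1-Q)/2},\qquad\frac{\mathcal R_2}{\sigma'\delta_2+h/2}.\tag{4.8}$$

Put $h=0$ in these scalar formulas. Let $a\to\infty$, with $a/p$ a fixed rational number in $(\rho_-,\rho_+)$. Then $A,Q\to0$ and $\beta\to\infty$. We find that $m_v\sim\sigma\sim\beta$ and $\bar v\sim\delta_1\beta$, whereas $m_u$, $G$, $\bar u$ and $\zeta_2$ are $o(\beta)$. Both ratios (4.8) therefore tend to $a/p$. We fix $a$ so large that they lie in $(\rho_-,\rho_+)$ and that

$$\zeta_1\ne\zeta_2,\qquad\bar v\ne m_v.\tag{4.9}$$

By continuity these properties persist for a small $h>0$, which we now fix. This proves the first two assertions.

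*The Jacobian.* Keep $z=\bar z$ and vary $b$, so that $C=\bar\kappa ee^T+bb^T$. The derivative of $\xi=C^{-1}g_\perp$ with respect to $b$ is

$$-C^{-1}\big((b^T\xi)I+b\xi^T\big).$$

It is nonsingular, because the last component of $C\xi=g_\perp$ gives $b_u\,b^T\xi=1$. We may therefore use $\xi$ as the variable.

The two steps end at points with $(w,v)$ coordinates $(r,v')$ and $(R,v'')$, where $v'=\bar v-\delta_1m_v-\xi_v$. Hold $\xi_v=1$ and vary $\xi_u$. Then $g'$ and $d^T(g'-g)$ do not change, and

$$B'=[C_0+\kappa ee^T,\ m-\beta\xi],\qquad\text{where }C_0\xi=0.$$

Multiplying $(C_0+\kappa ee^T)\xi'=(Q,1)$ by $\xi^T$ gives $\kappa\xi'_v=Q+\xi_u$. Hence $\partial v''/\partial\xi_u=-1/\kappa$. The Jacobian of $(v',v'')$ with respect to $\xi$ is thus triangular and nonsingular.

Up to fixed nonzero factors in its components, $Y$ equals $\nabla q(R,v'')-\nabla q(r,v')$. It remains to make the vectors $\partial_v\nabla q$ at these two points independent. Add $\tau(\zeta-\zeta_1)^2(\zeta-\zeta_2)^2$ to $\psi$. This does not affect the cycle or the preceding argument. By (4.7), it adds to each of the two vectors $\tau$ times a nonzero multiple of $(-av/w,1)$. The two values of $v/w$ are $A(r\bar v+(1-r)m_v)$ and $A\bar v$, which differ by (4.9). So the vectors are independent for large $\tau$. **QED**

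A run of the method corresponds to a solution of

$$z_{j+1}=\Phi(z_j,b_j,\ell_j),\qquad Y(z_j,b_j,\ell_j)=\ell_{j+1}Z(z_{j+1},b_{j+1},\ell_{j+1}),\qquad j\ge0,\tag{4.10}$$

with $\ell_j=R^j\ell_0$. We solve all these equations together, by the classical Lyapunov–Perron argument.

**Lemma 4.2** *For every sufficiently small $\epsilon>0$, the system (4.10) with $\ell_0=\epsilon^2$ has a solution such that*

$$\sup_j\big(\|z_j-\bar z\|+\|b_j-\bar b\|\big)=O(\epsilon)$$

*and $B(z_0,b_0,\ell_0)$ is positive definite.*

**Proof.** Move the origin to $(\bar z,\bar b)$, and let subscripts $z$ and $b$ denote derivatives there, at $\ell=0$. Put

$$J=\Phi_z-\Phi_bY_b^{-1}Y_z.$$

Choose $\omega\in(R,1)$ that is not the modulus of an eigenvalue of $J$. Let $V_-$ and $V_+$ be the spectral subspaces for moduli below and above $\omega$, with projections $\Pi_-$ and $\Pi_+$. Fix $z^-\in V_-$. We give sequences the norm $\sup_j\omega^{-j}\|\cdot\|$.

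Write (4.10) as

$$z_{j+1}=\Phi_zz_j+\Phi_bb_j+e_j,\qquad Y_zz_j+Y_bb_j=e'_j.$$

For given sequences $e,e'$, put $\tilde e_j=e_j+\Phi_bY_b^{-1}e'_j$. The linear system is solved by $b_j=Y_b^{-1}(e'_j-Y_zz_j)$ and

$$z_j=\epsilon J^jz^-+\sum_{0\le i<j}J^{j-1-i}\Pi_-\tilde e_i-\sum_{i\ge j}J^{j-1-i}\Pi_+\tilde e_i,$$

where negative powers of $J$ act on $V_+$. This solution has norm at most $K(\epsilon+\|e\|+\|e'\|)$ for a constant $K$.

On the ball of radius $2K\epsilon$, the nonlinear remainders $e,e'$ have norm $O(\epsilon^2)$ and Lipschitz constant $O(\epsilon)$, because $\ell_j\le\epsilon^2\omega^j$. The contraction principle therefore gives a solution of (4.10) in this ball, with $\Pi_-z_0=\epsilon z^-$.

It remains to choose $z^-$. Let $H(z,b,\ell)=\det B(z,b,\ell)$. Every state in the range of $\Phi$ has $Ms=0$. Hence (4.3) gives

$$H(\Phi(z,b,0),b',0)=0$$

for all $z,b,b'$ near the origin. It follows that $H_b=0$ and $H_zJ=0$. Since $JV_+=V_+$, the functional $H_z$ vanishes on $V_+$.

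On the other hand $H_z\ne0$. Indeed, by assertion 2 of Lemma 4.1, adding a positive multiple of $\bar s\bar s^T$ to $M$ increases the determinant at a positive rate. We can thus choose $z^-$ with $H_zz^->0$, and then

$$H(z_0,b_0,\epsilon^2)=\epsilon H_zz^-+O(\epsilon^2)>0.$$

Two eigenvalues of $B(z_0,b_0,\ell_0)$ are positive by continuity, so the third is positive too. **QED**

**Theorem 4.3** *Let $0<r<1$ and $0\le\rho_-<\rho_+\le1/4$. Consider a trust region method that solves (1.2) exactly and applies (2.2) whenever $s_k^Ty_k>0$. Suppose that, if $\|d_k\|=\Delta_k$ and $\rho_k\in(\rho_-,\rho_+)$, it accepts the step and sets $\Delta_{k+1}=r\Delta_k$.*

*There is a polynomial $f$ in three variables, with compact level sets, that has the following property. For every sufficiently small $\Delta_1$ there are a point $x_1$ and a positive definite $B_1$ for which every trial step is accepted, $s_k^Ty_k>0$ for all $k$, and*

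$$x_k\to0,\qquad\nabla f(0)=(0,0,1).$$

**Proof.** Take the polynomial (4.1) supplied by Lemma 4.1, and the solution of Lemma 4.2 with $\epsilon^2\delta_1=\Delta_1$. Return to the original variables.

For small $\epsilon$, assertion 1 of Lemma 4.1 holds in every cycle, and $\mu\ne0$. By (4.4) and (4.10), the second update of each cycle is also a BFGS update with $s^Ty>0$. The initial matrix is positive definite, and hence so are all the others. The steps (4.2) are therefore the unique solutions of (1.2).

Their radii are $\ell_0\delta_1,\ \ell_0\delta_2,\ \ell_1\delta_1,\ldots$, each being $r$ times the previous one, and all ratios lie in $(\rho_-,\rho_+)$. The method thus generates exactly this sequence. The scaled iterates are bounded and $D_{\ell_j}\to0$, so $x_k\to0$. **QED**

The theorem covers Algorithm 2.1 with $\gamma=1$, $\theta=0$ and the reduction $\Delta_{k+1}=c_4\Delta_k$, for all values of $c_2$ and $c_4$.

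It also covers Algorithm 4.1 of Nocedal and Wright (2006), with exact steps and BFGS matrices, where $r=\rho_+=1/4$. In that case one may take $a=2$, $p=9$ and $N=5$. At $h=0$ we have $\zeta_1\approx0.816\beta$, $\zeta_2\approx0.251\beta$ and $m_v\approx1.067\beta$, and the ratios (4.8) are approximately $0.232$ and $0.230$. A polynomial of degree ten therefore suffices when the acceptance threshold is at most $0.22$.

## 5. Convergence Results

We now show that the zero threshold in the update test is essential to these examples, and that they need three variables.

**Assumptions 5.1** *Algorithm 2.1 generates an infinite sequence with $s_k\to0$. On a convex set containing all iterates and trial points, $f$ is bounded below and its gradient has Lipschitz constant $L>0$.*

**Lemma 5.2** *Under Assumptions 5.1, $d_k\to0$. Moreover, for any $\sigma,K>0$, there are only finitely many $k$ for which some unit vector $t$ satisfies*

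$$-g_k^Tt\ge2\sigma,\qquad t^TB_kt\le K.$$

**Proof.** The radius increases only when $\Delta_k=\|s_k\|$, and then $\Delta_{k+1}\le c_1\|s_k\|$. If this happens infinitely often, then $\Delta_k\to0$. Otherwise the radius is eventually nonincreasing. Then either backtracking occurs infinitely often, so that $\Delta_k\to0$, or eventually $d_k=s_k$. In all cases $d_k\to0$.

We may assume $K\ge L$. Let $m_k$ be the supremum of $-g_k^Tt$ over unit vectors with $t^TB_kt\le K$. Suppose that $k$ is large and $m_k\ge\sigma$. Since $d_k$ minimizes the model on the ball of radius $\|d_k\|$,

$$-g_k^Td_k\ge\mathrm{pred}_k\ge m_k\|d_k\|-\tfrac12K\|d_k\|^2\ge\tfrac12\sigma\|d_k\|.\tag{5.1}$$

The actual reduction is at least $\mathrm{pred}_k-L\|d_k\|^2/2$. Hence $s_k=d_k$, $\rho_k\ge c_2$ and $\Delta_{k+1}\ge\Delta_k$. The multiplier is positive, since otherwise $\mathrm{pred}_k\ge\sigma^2/(2K)$, whereas $f_k-f_{k+1}\to0$.

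To bound $m_{k+1}$, use the vector that attains $m_k$ if the update is skipped. Otherwise use $d_k/\|d_k\|$, along which $B_{k+1}$ has curvature $s_k^Ty_k/\|s_k\|^2\le L$. With (5.1), both cases give

$$m_{k+1}\ge m_k-2K\|d_k\|\ge m_k-\frac{4K}{c_2\sigma}(f_k-f_{k+1}).$$

The values $f_k$ converge. Thus, if $m_k\ge2\sigma$ for a sufficiently large $k$, induction gives $m_j\ge\sigma$ for all $j\ge k$. But then $\|d_j\|\ge\Delta_k/\gamma$ for all $j\ge k$, contrary to $d_j\to0$. **QED**

The next proof uses the trace and determinant identities on which Powell (1976) based his analysis.

**Theorem 5.3** *Let Assumptions 5.1 hold. Suppose either that $\theta>0$, or that $n=2$ and only finitely many updates are skipped. Then (1.3) holds. In particular, if the iterates converge, their limit is stationary.*

**Proof.** Suppose that $\|g_k\|\ge\delta>0$ for all $k$, and put $\sigma_k=-g_k^Td_k/\|d_k\|>0$.

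I) Let $\theta>0$ and $K=L/\sqrt\theta$. If $\|B_kd_k\|\le K\|d_k\|$, then (2.1) gives $\sigma_k\ge\|g_k\|-2K\|d_k\|$. By Lemma 5.2 this can happen only finitely often. At every later update,

$$\mathrm{tr}\,B_{k+1}-\mathrm{tr}\,B_k=\frac{\|y_k\|^2}{s_k^Ty_k}-\frac{\|B_ks_k\|^2}{s_k^TB_ks_k}\le\frac{K^2\|s_k\|^2-\|B_ks_k\|^2}{s_k^TB_ks_k}<0.$$

The matrices are therefore bounded, and $t=-g_k/\|g_k\|$ contradicts Lemma 5.2.

II) Let $n=2$, and let $k$ be large. In an orthonormal basis whose first vector is $s_{k-1}/\|s_{k-1}\|$, write

$$B_k=\begin{pmatrix}\kappa&\mu\\ \mu&b\end{pmatrix},\qquad g_k=\begin{pmatrix}g^{(1)}\\ g^{(2)}\end{pmatrix},\qquad d_k=\begin{pmatrix}\tau\\ \zeta\end{pmatrix}.$$

The secant equation gives $0<\kappa\le L$, $|\mu|\le L$ and

$$-g^{(1)}=\sigma_{k-1}-\kappa\|s_{k-1}\|.\tag{5.2}$$

By Lemma 5.2, $g^{(1)}\to0$. Hence $\sigma_k\to0$, and so $\lambda_k\|d_k\|\to0$. The second row of (2.1) now gives $b|\zeta|\ge\delta/2$ for large $k$. Consequently

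$$d_k^TB_kd_k-\kappa\|d_k\|^2=2\mu\tau\zeta+(b-\kappa)\zeta^2\ge\delta|\zeta|/4.\tag{5.3}$$

Let $\beta_k=\det B_k/\kappa$. The identity $\det B_{k+1}=\det B_k\cdot s_k^Ty_k/(s_k^TB_ks_k)$ and (5.3) show that

$$\beta_{k+1}=\beta_k\,\frac{\kappa\|d_k\|^2}{d_k^TB_kd_k}\le\beta_k.$$

Thus $\kappa b=\kappa\beta_k+\mu^2$ is bounded, and so $\kappa=O(|\zeta|)$.

The first row of (2.1) gives $-g^{(1)}\le(\kappa+\lambda_k)\|d_k\|+L|\zeta|$. Also $\sigma_k\|d_k\|=d_k^T(B_k+\lambda_kI)d_k$. Combining these relations with (5.2) and (5.3), we obtain for large $k$

$$\sigma_k\ge\sigma_{k-1}-\kappa\|s_{k-1}\|-L|\zeta|+\frac{\delta|\zeta|}{4\|d_k\|}\ge\sigma_{k-1}.$$

This is impossible for a positive sequence that tends to zero. **QED**

## 6. Final Remarks

The growth hypothesis of Nocedal and Yuan cannot be removed for the BFGS method that they tested, since their other assumptions hold in our examples. In the setting of Theorem 4.3, neither an analytic objective nor a small upper bound on the radius restores convergence to a stationary point. The steps and the reductions in $f$ tend to zero, so a stopping test based on them alone would report success.

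Theorem 5.3 gives a reason to prefer the test $s^Ty>\theta s^TBs$, which is discussed by Nocedal and Wright (2006, Section 18.3). Unlike the cautious rule of Li and Fukushima (2001), it is invariant under linear changes of variables. The theorem assumes that the steps tend to zero, so it does not exclude cycles such as that of Dai (2013).

Our examples rely on precise cancellations in exact arithmetic, and they do not show that failure is typical. We have not obtained a polynomial example with $B_1=I$. Nor have we treated dogleg steps, Wolfe line searches, methods that reduce the radius only on rejection, or two-variable runs with infinitely many skipped updates.
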